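# Universality of Orthogonal Matching Pursuit and Forward Stepwise Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study orthogonal matching pursuit and forward stepwise regression when the numbers of observations, variables and steps are all proportional. We prove that their limiting behavior is universal. For every design with i.i.d. standardized sub-Gaussian entries, the training error and the composition of the selected model converge to limits that do not depend on the law of the entries. The limits solve a free boundary problem for an Ornstein–Uhlenbeck process. It follows that the small-noise recovery transition is the same for random sign matrices as for Gaussian matrices. The proof conditions on the event that a column has not been selected, and uses an information inequality to show that the residual never concentrates on a few observations.

## 1 Introduction

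Greedy selection is one of the most common ways to fit a sparse linear model. It adds the variable that best explains the current residual, refits, and repeats. When there are more variables than observations, simulations show an abrupt transition between success and failure (Donoho and Stodden, 2006; Maleki and Donoho, 2010).

Donoho and Tanner (2009) gave evidence that phase transitions in sparse regression are *universal*: a threshold found for Gaussian designs also governs other random designs. This has since been proved for $\ell_1$ minimization and for message passing. To our knowledge, it has remained open for greedy selection.

To state the question, consider the model
$$
y=X\beta+\sigma w,\qquad w\sim N(0,I_n),\qquad \beta_j=b_j/\sqrt n,
$$
where $X\in\mathbb R^{n\times p}$ has columns $x_1,\dots,x_p$ and is independent of $w$. We assume the following throughout.

- $n/p\to\delta\in(0,1)$, and $\sigma>0$ is fixed.
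- The entries of $X$ are i.i.d. with a law $\nu$ that has mean $0$, variance $1$, and $\int e^{\theta x}\nu(dx)\le e^{\kappa_0\theta^2/2}$ for all $\theta$.
- The $b_j$ are deterministic, $|b_j|\le\bar b$, and their empirical law converges weakly to $\pi$.

The law $\nu$ may be discrete or asymmetric. We ask whether the outcome of $\tau n$ greedy steps depends on $\nu$ in the limit. Our main result, Theorem 4.2, shows that it does not, for every $\tau<1$.

### 1.1 Greedy Selection

Start from $S_0=\emptyset$. Let $P_t$ project onto the orthogonal complement of $\{x_j:j\in S_t\}$, and put
$$
r_t=P_ty,\qquad e_t=r_t/\|r_t\|,\qquad Q_t=P_t-e_te_t^T.
$$
Orthogonal matching pursuit (OMP) and forward stepwise regression use the respective scores
$$
\operatorname{sc}_t(x)=|\langle x,e_t\rangle|,\qquad\qquad \operatorname{sc}_t(x)=\frac{\sqrt{n-t}}{\|P_tx\|}\,|\langle x,e_t\rangle|,
$$
with $0/0=0$. The set $S_{t+1}$ adds the unselected column of largest score, with ties broken by index. We write $a_t$ for the winning score. Everything below applies to both algorithms.

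### 1.2 Related Work

Most analyses of OMP give sufficient conditions for recovery. Tropp and Gilbert (2007) show that $O(k\log p)$ Gaussian or Bernoulli measurements recover a $k$-sparse vector. Zhang (2011) proves stable recovery under restricted isometry, and Joseph (2013) treats sub-Gaussian designs. These results do not determine the behavior in the proportional regime.

The closest work is that of Fletcher and Rangan (2012). They show that about $2k\log(p-k)$ Gaussian measurements suffice at high signal-to-noise ratio. They also observe that the correlations of a null Gaussian column with successive residuals form a normalized Brownian motion. They leave open bounded signal-to-noise ratio, partial recovery, and the effect of the coefficient magnitudes. Donoho et al. (2012) use a conditioned Gaussian model to predict the transition of a stagewise variant with a fixed number of stages.

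A separate literature proves universality for convex programs and for message passing with a fixed number of iterations (Bayati et al., 2015; Oymak and Tropp, 2018; Chen and Lam, 2021). Those arguments do not apply here. Greedy selection makes order $n$ discontinuous choices, and changing one entry of $X$ can change all the later ones. Our proof never compares two runs after they have separated.

We use several existing ideas. Withholding unselected columns goes back to Tropp and Gilbert. Weighting by inverse selection probabilities is due to Horvitz and Thompson (1952). Our anti-concentration estimates use the polyhedral lemma of Lee (2015) and Lee et al. (2016). The limit equations extend the inverse first-passage problem (Anulova, 1980; Chen et al., 2011; Ekström and Janson, 2016), whose treatment of semicontinuous boundaries we follow. Free boundaries also arise from particle systems with selection (Durrett and Remenik, 2011).

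### 1.3 Outline of Paper

Section 2 defines the limit equations. Section 3 shows that the unselected columns behave like copies of one test column, conditioned on not being selected. Section 4 proves universality, and Section 5 applies it to the recovery transition. To keep the paper self-contained, the Appendix proves uniqueness for the limit equations.

## 2 Preliminaries

Fix a horizon $\bar\tau<1$. Constants $c,C$ may depend on $\delta,\sigma,\nu,\bar b,\bar\tau$. We write $\epsilon(h)=\sqrt{h\log(e/h)}$.

We use two facts about random matrices.

- The smallest singular value of $X$, divided by $\sqrt p$, converges to $1-\sqrt\delta$ (Bai and Yin, 1993).
- If $\xi\in\mathbb R^n$ has i.i.d. standardized sub-Gaussian entries and $P$ is an orthogonal projection, then $\mathbb P(|\|P\xi\|^2-\operatorname{rank}P|>\theta n)\le2e^{-cn\min(\theta,\theta^2)}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

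The first lemma is the form of the polyhedral lemma that we need.

**Lemma 2.1.** *Let $\xi\sim N(0,1)$ be independent of a $\sigma$-field $\mathcal G$. For $s$ in a countable set, let $Z_s=\rho_s\xi+Z_s'$, where $Z_s'$ is $\mathcal G$-measurable and $\rho_s\ge\rho>0$ is deterministic. Given thresholds $a_s$, put*
$$
M=\sup_s(|Z_s|-a_s),\qquad V^-=\sup_s\frac{-a_s-Z_s'}{\rho_s},\qquad V^+=\inf_s\frac{a_s-Z_s'}{\rho_s}.
$$
*If $|M|\le\eta$, then $\xi$ is within $\eta/\rho$ of $V^-$ or $V^+$. Hence $\mathbb P(|M|\le\eta)\le2\eta/\rho$. For a finite index set, $\{M<0\}=\{V^-<\xi<V^+\}$.*

*Proof.* The quantity $\sup_s(Z_s-a_s)$ exceeds $\eta$ when $\xi>V^++\eta/\rho$, and is below $-\eta$ when $\xi<V^+-\eta/\rho$. Argue symmetrically for $-Z$, and use that $V^\pm$ are independent of $\xi$. The last claim follows by solving each inequality for $\xi$. ∎

Now let $Z$ be a continuous process on $[0,\bar\tau]$ with such a decomposition. Let $a:[0,\bar\tau]\to[0,\infty]$ be lower semicontinuous, and define
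$$
T=\inf\{s:|Z_s|\ge a(s)\},\qquad\inf\emptyset=\infty.\tag{2.1}
$$
Choose a countable set $\mathcal Q$ such that $\{(s,a(s)):s\in\mathcal Q\}$ is dense in the graph of $a$.

**Lemma 2.2.** *Almost surely, $T=\inf\{s\in\mathcal Q:|Z_s|>a(s)\}$. If $T$ has no atom in $[0,\bar\tau]$, then $|Z_T|=a(T)$ almost surely on $\{T\le\bar\tau\}$.*

*Proof.* Each $M_t=\sup_{s\le t}(|Z_s|-a(s))$ equals a supremum over a countable set. By Lemma 2.1, almost surely $M_t\ne0$ for all rational $t$ and for $t=\bar\tau$. This gives the first claim.

For the second, $a(T)\le|Z_T|\le\liminf_{s\uparrow T}a(s)$. A function lies strictly below its lower left limit at only countably many points. ∎

We can now define the limit. Let $B\sim\pi$, and let $Y$ be an independent centered Gaussian process with covariance $e^{-|u-u'|/2}$. Put $v_0=\sigma^2+\mathbb EB^2/\delta$.

**Definition 2.3.** Let $u,m$ be continuous and $a\ge 0$ lower semicontinuous on $[0,\bar\tau]$. Set $Z_\tau=Y_{u(\tau)}+Bm(\tau)$, define $T$ by (2.1), and put
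$$
v(\tau)=\sigma^2+\delta^{-1}\mathbb E[B^2;T>\tau].
$$
We call $(u,m,a)$ a *solution* if $v(\bar\tau)>0$ and, for all $\tau\le\bar\tau$,
$$
\mathbb P(T\le\tau)=\delta\tau,\tag{2.2}
$$
$$
u(\tau)=\int_0^\tau\frac{a(s)^2}{1-s}\,ds,\tag{2.3}
$$
$$
\sigma^2m(\tau)+\delta^{-1}\mathbb E[BZ_\tau;T>\tau]=\sqrt{v_0}\,e^{-u(\tau)/2}.\tag{2.4}
$$

Here $Z$ describes the correlation of a typical column with the normalized residual. The column is selected at time $T$, when its score reaches the winning score $a$. The law $\nu$ does not appear.

**Proposition 2.4.** *For every $\sigma\ge0$, any two solutions on $[0,\bar\tau]$ have the same $u$ and $m$, and almost surely the same $T$.*

The proof is in the Appendix.

## 3 Characterizing Selection for a Column

The vectors that would have lost each of the first $t$ comparisons form the set
$$
K_t=\{x\in\mathbb R^n:\operatorname{sc}_s(x)<a_s\text{ for all }s<t\}.
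$$
For OMP this is a polyhedron. For $A\subset[p]$, a superscript $(A)$ refers to the run in which the columns in $A$ are withheld and $y$ is unchanged. That run is a function of $(y,X_{-A})$.

**Lemma 3.1.** *If $A\cap S_t=\emptyset$, the two runs agree for $t$ steps. Moreover,*
$$
\{x_j\in K_t\text{ for all }j\in A\}=\{x_j\in K_t^{(A)}\text{ for all }j\in A\},
$$
*and on this event $A\cap S_t=\emptyset$.*

*Proof.* Use induction on $t$. Removing columns that do not win leaves the winner unchanged. So does adding columns whose scores are strictly below the winning score. ∎

The withheld columns still enter $y$. Let $\mathbb P_A$ be the law under which $\beta_A$ is replaced by zero, so that $X_A$ is independent of $(y,X_{-A})$. For $|A|\le cn$,
$$
\mathbb E_A\Big(\frac{d\mathbb P}{d\mathbb P_A}\Big)^2=\mathbb Ee^{\|X_A\beta_A\|^2/\sigma^2}\le\big(1-2\kappa_0\|\beta_A\|^2/\sigma^2\big)^{-n/2}\le e^{C|A|}.
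$$
By Cauchy–Schwarz, every event $E$ satisfies
$$
\mathbb P(E)\le e^{C|A|}\,\mathbb P_A(E)^{1/2}.\tag{3.1}
$$

**Lemma 3.2.** *With probability tending to one, the following hold for all $t\le\bar\tau n$ and all nonempty $I\subset[p]\setminus S_t$ with $h=|I|/n\le c$.*

1. *$\|X_I^TP_tX_I/(n-t)-\mathrm{Id}\|\le C\epsilon(h)$ and $\|X_I^Te_t\|\le C\epsilon(h)\sqrt n$.*
2. *Every submatrix of $Q_tX_I$ with at most $|I|/\log n$ rows has operator norm at most $C\epsilon(h)\sqrt n$.*
3. *$a_t\ge c$, and there are no ties. In particular, $j\notin S_t$ if and only if $x_j\in K_t$.*

*The same holds for the run with any one fixed column withheld.*

*Proof.* By Lemma 3.1, we may compute $P_t,e_t,Q_t$ from the run that withholds $I$. Under $\mathbb P_I$ they are independent of $X_I$.

Apply Hanson–Wright to $X_I\alpha$, and the sub-Gaussian tail bound to $\langle e_t,X_I\alpha\rangle$ and $\langle Q_tg,X_I\alpha\rangle$. Here $\alpha$ ranges over a net of unit vectors, and $g$ over a net of unit vectors with at most $|I|/\log n$ nonzero entries. Both nets have size $e^{O(|I|)}$. For any $D$, a large enough $C$ makes the failure probability of (1) and (2) at most $e^{-Dn\epsilon(h)^2}$. There are $e^{O(n\epsilon(h)^2)}$ pairs $(t,I)$ with $|I|=hn$, and $n\epsilon(h)^2\ge\log n$. So (3.1) and a union bound prove (1) and (2).

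Next, $\|X^Te_t\|\ge c\sqrt n$, and the selected columns are orthogonal to $e_t$. Together with (1) for $|I|=1$, this gives $a_t\ge c$.

By (1) for $|I|=2$, the projections of any two unselected columns are linearly independent. Given $X$, a tie therefore confines $y$ to finitely many hyperplanes, which has probability zero. Withholding one more column changes nothing in this proof. ∎

Put $u_t=\log(\|y\|^2/\|r_t\|^2)$. Since the projections are nested,
$$
\langle e_s,e_t\rangle=e^{-|u_t-u_s|/2}.\tag{3.2}
$$
For $s<t\le s+cn$, let $I=S_t\setminus S_s$, $z=X_I^Te_s$ and $G=X_I^TP_sX_I/(n-s)$. Regressing $r_s$ on $P_sX_I$ gives
$$
Q_sr_t=-\frac{\|r_s\|}{n-s}\,Q_sX_IG^{-1}z,\qquad 1-e^{-(u_t-u_s)}=\frac{z^TG^{-1}z}{n-s}.\tag{3.3}
$$
Lemma 3.2, applied to single steps and to the whole block, then yields
$$
c\,\frac{t-s}n\le u_t-u_s\le C\epsilon\Big(\frac{t-s}n\Big)^2.\tag{3.4}
$$

We now describe the unselected columns. For $\theta\in\mathbb R^n$, let $\nu_\theta$ be the product measure with density proportional to $e^{\langle\theta,x\rangle}$ with respect to $\nu_0=\nu^{\otimes n}$. On $\|\theta\|\le C$, sub-Gaussianity shows that this density and its reciprocal are bounded in every $L^q(\nu_0)$, $q<\infty$. The density is also Lipschitz in $\theta$ in these norms. All these bounds are uniform in $n$.

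Given the data, define a *test column* $(B,x)$ by
$$
B\sim\pi,\qquad x\mid B\sim\nu_{B\omega},\qquad\omega=\frac{w}{\sigma\sqrt n}.
$$
We write $\mathbb E^*$ for expectation over the test column alone.

**Theorem 3.3.** *Let $t=t_n\le\bar\tau n$, and let $\varphi$ be continuous. Let $\Phi_1,\dots,\Phi_n:\mathbb R^n\to\mathbb R$ be functions determined by $y$ and the ordered list of the first $t$ selected columns. Suppose $\|\Phi_i\|_{L^q(\nu_0)}\le C_q$ for every $q<\infty$. Then, in probability,*
$$
\max_i\Big|\frac1p\sum_{j\notin S_t}\varphi(b_j)\Phi_i(x_j)-\mathbb E^*[\varphi(B)\Phi_i(x);\,x\in K_t]\Big|\to0.
$$

*Proof.* We may clip each $\Phi_i$ at $\pm n^{0.01}$. By Lemma 3.1 and (3.1), this leaves all the sums unchanged with probability tending to one. It changes the expectations by $o(1)$. Put $q(b)=\nu_{b\omega}(K_t)$ and $\ell=\lfloor n^{0.1}\rfloor$. We work on the event $\|\omega\|\le2/\sigma$.

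*Step 1: $K_t$ is not small.* By Lemma 3.1 and (3.1), for each $j$,
$$
\mathbb P(x_j\in K_t,\ q(0)<\varepsilon)\le C\sqrt\varepsilon.
$$
In the absence of ties, $p-t\ge cp$ columns lie in $K_t$. Summing over $j$ gives
$$
\mathbb P(q(0)<\varepsilon)\le C\sqrt\varepsilon+o(1).\tag{3.5}
$$
The same argument applies with one column withheld. Also, $q(b)\ge c\,q(0)^2$ by Cauchy–Schwarz.

*Step 2: the law of withheld columns.* Let $|A|\le\ell$. Given $(y,X_{-A})$, the density of $X_A$ with respect to $\bigotimes_{j\in A}\nu_{b_j\omega_A}$ is proportional to $e^{-\|X_A\beta_A\|^2/2\sigma^2}$, where
$$
\omega_A=\frac{y-X_{-A}\beta_{-A}}{\sigma^2\sqrt n}.
$$
Let $\mathcal O_A$ be the event that $|\langle x_j,x_k\rangle-n1_{j=k}|\le n^{0.6}$ for all $j,k\in A$. When $\|\omega_A\|\le C$, its complement has product measure at most $e^{-cn^{0.2}}$. On $\mathcal O_A$ we have $\|X_A\beta_A\|^2=\sum_Ab_j^2+o(1)=O(\ell)$.

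Hence the conditional density is $1+o(1)$ uniformly on $\mathcal O_A$. On that event we also have $\|\omega_A-\omega\|=o(1)$. Finally, $\mathcal O_{[p]}$ has probability tending to one.

*Step 3: averages given non-selection.* Put
$$
D_{ij}=\varphi(b_j)\big(\Phi_i(x_j)-\nu_{b_j\omega}[\Phi_i\mid K_t]\big).
$$
Fix $A$ of size $\ell$ and $\eta>0$. Condition on $(y,X_{-A})$, assuming $\|\omega_A\|\le C$ and $\nu_0(K_t^{(A)})\ge\varepsilon$. Condition further on $x_j\in K_t^{(A)}$ for all $j\in A$. This event has product measure at least $(c\varepsilon^2)^\ell\gg e^{-cn^{0.2}}$.

By Lemma 3.1, $K_t$ and the $\Phi_i$ are now fixed. By Step 2, the columns in $A$ are within $o(1)$ in total variation of independent draws from $\nu_{b_j\omega_A}(\,\cdot\mid K_t)$. Hoeffding's inequality and a union bound show that
$$
\max_i\Big|\frac1\ell\sum_{j\in A}D_{ij}\Big|\le\eta\tag{3.6}
$$
with conditional probability $1-o(1)$, uniformly in the conditioning.

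Sum over $A$, use (3.5), and let $\varepsilon\downarrow0$. It follows that (3.6) holds with probability $1-o(1)$ when $A$ is a uniformly random $\ell$-subset of $[p]\setminus S_t$. Given the data, Hoeffding's inequality for sampling without replacement puts all these sample averages within $\eta$ of their population averages, with probability $1-o(1)$. Therefore
$$
\max_i\Big|\frac1p\sum_{j\notin S_t}D_{ij}\Big|\to0.\tag{3.7}
$$

*Step 4: counting the unselected columns.* Put $W_j=1\{x_j\in K_t,\ q(0)\ge\varepsilon\}/q(b_j)$, which is bounded for fixed $\varepsilon$. Withhold one or two columns, and apply Lemma 3.1, Step 2 and (3.5). This gives
$$
\mathbb EW_j\ge1-C\sqrt\varepsilon-o(1),\qquad\mathbb EW_jW_k\le1+o(1)\quad(j\ne k).
$$
For every continuous $g\ge0$, the second moment of $p^{-1}\sum_jg(b_j)(W_j-1)$ is thus at most $C_g\sqrt\varepsilon+o(1)$. Letting $\varepsilon\downarrow0$, we see that the measure with mass $1/(p\,q(b_j))$ at $b_j$, for each $j\notin S_t$, converges weakly to $\pi$ in probability.

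Integrate the functions $b\mapsto\varphi(b)\,\nu_{b\omega}[\Phi_i1_{K_t}]$ against this measure. They are uniformly bounded and equicontinuous, so the convergence is uniform in $i$. Together with (3.7), this proves the theorem. ∎

## 4 A Universal Limit for Greedy Selection

Theorem 3.3 reduces the problem to the process $\langle x,e_t\rangle$ for a single test column. This process is asymptotically Gaussian if the vectors $e_t$ have no large coordinates. We first take limits allowing for large coordinates, and then show that there are none.

From now on, $\bar\tau$ is rational and a time $\tau\in[0,\bar\tau]$ stands for step $\lfloor\tau n\rfloor$. Any subsequence of $n$ has a further subsequence along which, almost surely:

- the bounds of Lemma 3.2 eventually hold;
- $\|\omega\|$ is bounded, $\|\omega\|_\infty+\|e_0\|_\infty\to0$, and $\|y\|^2/n\to v_0$;
- the convergence in Theorem 3.3 holds for the countably many times and functions used below.

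Fix such an outcome. The only remaining randomness is the test column. Put $\tilde x=x-\mathbb E^*[x\mid B]$. Since $\|\omega\|_\infty\to0$, we have $\|\mathbb E^*[x\mid B]-B\omega\|\to0$, and the conditional variances of the coordinates tend to one uniformly.

Let $N$ be the first step $t<\lfloor\bar\tau n\rfloor$ at which $\operatorname{sc}_t(x)\ge a_t$, or $\infty$ if there is none. Thus $x\in K_t$ exactly when $N\ge t$.

Relabel the rows so that $\mu_k=\max_\tau|e_\tau(k)|$ is nonincreasing in $k$. By (3.2) and (3.4), the curve $\tau\mapsto e_\tau$ is covered by a bounded number of balls of any fixed radius. Hence
$$
\lim_{k\to\infty}\limsup_n\mu_k=0.\tag{4.1}
$$
Passing to a further subsequence, we may assume the following.

1. $u_\tau\to u(\tau)$, $\langle\omega,e_\tau\rangle\to m(\tau)$, and $e_\tau(k)\to\lambda_k(\tau)$ for each $k$, uniformly in $\tau$. The limits are continuous, and $u$ is strictly increasing.
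2. The closed sets $\{(t/n,z):t<\lfloor\bar\tau n\rfloor,\ z\ge a_t\}$ converge in the Kuratowski sense to the epigraph of a lower semicontinuous function $a$.
3. $\big(B,(\tilde x_k)_k,(\langle x,e_\tau\rangle)_\tau,N/n\big)$ converges in law to some $(B,\zeta,Z,T)$.

Tightness in (3) follows from $\|\langle x,e_s-e_t\rangle\|_{L^q}\le C_q\|e_s-e_t\|$. By Kolmogorov's criterion, the $0.4$-Hölder norm of $Z$ has all moments.

For a finite grid of times starting at $0$, let $\iota_0=e_0,\iota_1,\dots,\iota_d$ be the Gram–Schmidt orthonormalization of the corresponding $e_\tau$. Put $\Lambda_{ki}=\lim_n\iota_i(k)$. By (4.1) and Lindeberg's theorem, the vector $(\langle\tilde x,\iota_i\rangle)_i$ converges, jointly with the variables above, to
$$
O=\Lambda^T\zeta+\Gamma\gamma,\qquad\Gamma=(\mathrm{Id}-\Lambda^T\Lambda)^{1/2}.\tag{4.2}
$$
Here the $\zeta_k$ are i.i.d. with law $\nu$, $\gamma$ is standard normal, and $B,\zeta,\gamma$ are independent. The grid values of $Z-Bm$ are linear functions of $O$.

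The first column of $\Lambda$ vanishes because $\|e_0\|_\infty\to0$. So $O_0$ is standard normal and independent of the process $Z_\tau-e^{-u(\tau)/2}O_0$. Lemmas 2.1 and 2.2 therefore apply to $Z$.

By Hanson–Wright, the score of the test column is $|\langle x,e_t\rangle|+o(1)$ uniformly in $t$, in probability. The convergence in (2) then places $T$ between the first time that $|Z|\ge a$ and the first time that $|Z|>a$. By Lemma 2.2, $T$ is the hitting time (2.1). Theorem 3.3 with $\varphi=\Phi=1$ gives (2.2).

The main step is to rule out large coordinates.

**Lemma 4.1.** *In every such limit, $\lambda_k(\tau)=0$ for all $k$ and $\tau$.*

We first deduce the main result, and then return to the lemma.

**Theorem 4.2 (Universality).** *Under the assumptions of Section 1, equations (2.2)–(2.4) have a solution on $[0,\bar\tau]$ for every $\bar\tau<1$. It is unique in the sense of Proposition 2.4 and depends only on $(\pi,\delta,\sigma)$. For both OMP and forward stepwise regression, for every $\tau<1$ and every bounded continuous $\phi$, with $t=\lfloor\tau n\rfloor$,*
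$$
\frac{\|r_t\|^2}n\to v_0e^{-u(\tau)},\qquad\frac1p\sum_{j\notin S_t}\phi\big(b_j,\langle x_j,e_t\rangle\big)\to\mathbb E[\phi(B,Z_\tau);T>\tau]
$$
*in probability. In particular, these limits do not depend on $\nu$.*

*Proof.* Consider a subsequential limit as above. By Lemma 4.1, $\Lambda=0$ for every grid. By (3.2) and (4.2), $Z_\tau=Y_{u(\tau)}+Bm(\tau)$ with $Y$ as in Definition 2.3. We already have (2.1) and (2.2).

Since $e_t$ is orthogonal to the selected columns,
$$
\frac{\|r_t\|}{\sqrt n}=\frac{\langle y,e_t\rangle}{\sqrt n}=\sigma^2\langle\omega,e_t\rangle+\frac1n\sum_{j\notin S_t}b_j\langle x_j,e_t\rangle.
$$
Theorem 3.3 gives (2.4) at rational times, and continuity gives it everywhere.

For nearby rational $s<t$, apply Theorem 3.3 to $\Phi(x)=\langle x,e_s\rangle^2$ at both times and subtract. The second identity in (3.3) becomes
$$
1-e^{-(u(t)-u(s))}=\big(1+O(\epsilon(t-s))\big)\,\frac{\mathbb E[Z_s^2;\,s<T\le t]}{\delta(1-s)}.
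$$
Summing over finer and finer partitions gives
$$
u(\tau)=\delta^{-1}\,\mathbb E\Big[\frac{Z_T^2}{1-T};\,T\le\tau\Big].\tag{4.3}
$$
By (2.2) and Lemma 2.2, this is (2.3).

So every subsequential limit is a solution, which proves existence. Proposition 2.4 identifies all these limits. The stated convergence follows from the definition of $u_t$ and from Theorem 3.3, applied to a countable convergence-determining family of products $\varphi(b)g(\langle x,e_t\rangle)$. ∎

*Proof of Lemma 4.1.* The idea is that a large coordinate can grow only if the selected columns are biased in that row. The bias is limited by what the path $Z$ reveals about the row, which is itself limited by the large coordinates.

Divide $[0,\bar\tau]$ into windows of a small rational length $h$, chosen below. We know that $\lambda(0)=0$. Assume $\lambda=0$ on $[0,\tau_0]$, and consider the next window $[\tau_0,\tau_1]$.

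For $l\ge1$, take the grid on $[0,\tau_1]$ of mesh $h_l=h\,2^{-16^l}$. Let $\Lambda_l$ be its matrix, and put $A_l=\|\Lambda_l\|_F^2$. The grids are nested, so $A_l$ is nondecreasing. We will show that $A_l=0$ for all $l$.

For a sequence of vectors $V\in\mathbb R^n$, define the seminorm
$$
[V]=\sup_k\limsup_n\|(V_1,\dots,V_k)\|.
$$

*Step 1: preliminary bounds.* The Gram–Schmidt vector of a cell $[s,t]$ is $\iota=Q_sr_t/\|Q_sr_t\|$. The projection $Q_s$ annihilates $\iota_0$ and the vectors of cells before $s$. It fixes the vectors of cells after $s$.

Let $I$ be the set of columns selected in the window. By (3.3), all Gram–Schmidt vectors of the window lie in the range of $Q_{\tau_0}X_I$. By Lemma 3.2(1), the singular values of this matrix are at least $c\sqrt n$. Lemma 3.2(2) then gives $[V]\le C\epsilon(h)$ for unit vectors $V$ in its range.

The columns of $\Lambda_l$ before $\tau_0$ vanish, so $\|\Lambda_l\|\le C\epsilon(h)$. The same argument for a single cell bounds each column by $C\epsilon(h_l)$. For small $h$, therefore,
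$$
\|\Lambda_l\|\le\tfrac12,\qquad A_l\le C\log(e/h_l).\tag{4.4}
$$

*Step 2: the bias of the selected columns.* Fix a cell $J=[s,t]$ of grid $l$ in the window. Put
$$
F_J=Z_s1\{s<T\le t\},\qquad G_J=B\,1\{T>s\}.
$$
Under $\mathbb E^*$, the same symbols denote $\langle x,e_s\rangle1\{x\in K_s\setminus K_t\}$ and $B1\{x\in K_s\}$.

In (3.3) we have $\|G^{-1}z-z\|\le C\epsilon(h_l)\|z\|$. Theorem 3.3, applied at times $s$ and $t$, gives
$$
\big\|p^{-1}Q_sX_Iz-Q_s\mathbb E^*[xF_J]\big\|_\infty\to0,\qquad p^{-1}\|z\|^2\to\mathbb EF_J^2,
$$
where now $I=S_t\setminus S_s$. Also $\mathbb EF_J^2\ge ch_l$, by (3.3) and (3.4). Using Lemma 3.2(2) for the error term, we obtain
$$
[\iota_J]\le C\,\frac{[Q_s\mathbb E^*(xF_J)]}{\|F_J\|_{L^2}}+C\epsilon(h_l)^2.
$$
Up to a vanishing error, $x=\tilde x+B\omega$. Moreover $|\mathbb EBF_J|\le C\sqrt{h_l}\,\|F_J\|_{L^2}$ by (2.2).

To control $Q_s\omega$, write $Q_sy=0$ as
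$$
\sigma^2Q_s\omega+\frac1n\sum_{j\notin S_s}b_jQ_sx_j=0.
$$
Theorem 3.3 turns this into $[\,v(s)Q_s\omega+\delta^{-1}Q_s\mathbb E^*(\tilde xG_J)\,]=0$. Since $v(s)\ge\sigma^2$, we conclude that
$$
[\iota_J]\le C\,\frac{[Q_s\mathbb E^*(\tilde xF_J)]}{\|F_J\|_{L^2}}+C\sqrt{h_l}\,[Q_s\mathbb E^*(\tilde xG_J)]+C\epsilon(h_l)^2.\tag{4.5}
$$

*Step 3: expressing the bias through the path.* From here on, $\iota_i,\Lambda,\Gamma,O,\gamma$ refer to the finer grid $l+1$. Let $D_J$ be the coordinate projection onto the fine cells inside $J$.

Let $F$ be a smooth compactly supported function of $B$ and of the coordinates of $O$ up to time $t$. Write $\iota(k)=(\iota_i(k))_i$. A Taylor expansion in $\tilde x_k$, conditional on $B$, gives
$$
\mathbb E^*(\tilde x_kF)=\langle\iota(k),\mathbb E^*\nabla F\rangle+O_F\big(\|\iota(k)\|^2+\|\omega\|_\infty\|\iota(k)\|\big).
$$
By (4.1), the remainders have uniformly small $\ell^2$ tails. Put $g=\mathbb E\nabla F$. Gaussian integration by parts gives $g=\mathbb E[\Gamma^{-1}\gamma F]$, and
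$$
\mathbb E^*(\tilde xF)-\sum_ig_i\iota_i\ \longrightarrow\ \mathbb E[\zeta F]-\Lambda g\qquad\text{in }\ell^2.
$$
Apply $Q_s$. In the sum, only the fine cells inside $J$ remain. Hence
$$
[Q_s\mathbb E^*(\tilde xF)]\le\|\mathbb E\zeta F\|+\|\Lambda g\|+\|\Lambda D_Jg\|\le\mathbb E(|F|\,\Xi),\tag{4.6}
$$
where
$$
\Xi=\|\mathbb E[\zeta\mid O]\|+\|\Lambda\Gamma^{-1}\gamma\|+\Big(\sum_J\|\Lambda D_J\Gamma^{-1}\gamma\|^2\Big)^{1/2}.
$$

We extend (4.6) to $F_J$ and $G_J$. In the event $\{T>t\}=\{\sup_{\tau\le t}(|Z_\tau|-a(\tau))<0\}$, replace $Z_\tau$ by its value at the preceding fine grid point. By the Hölder bound on $Z$ and Lemma 2.1, this changes the event on a set of probability at most $Ch_{l+1}^{1/3}$. The same holds at time $s$.

So $F_J$ and $G_J$ are each within $Ch_{l+1}^{1/12}$ in $L^2$ of a function to which (4.6) applies. Bessel's inequality gives $\|\mathbb E^*(\tilde xF')\|\le C\|F'\|_{L^2}$ for any $F'$. Therefore, for $F\in\{F_J,G_J\}$,
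$$
[Q_s\mathbb E^*(\tilde xF)]\le\mathbb E(|F|\,\Xi)+Ch_{l+1}^{1/12}\big(1+\|\Xi\|_{L^2}\big).\tag{4.7}
$$

*Step 4: the information inequality.* We claim that
$$
\|\Xi\|_{L^4}\le C\sqrt{A_{l+1}}.\tag{4.8}
$$
The last two terms of $\Xi$ are norms of Gaussian vectors. By (4.4), their second moments are at most $C\|\Lambda\|_F^2$.

For the first term, put $M=\Gamma^{-1}\Lambda^T$, $O'=\Gamma^{-1}O=M\zeta+\gamma$, and $\hat\zeta=\mathbb E[\zeta\mid O]$. The posterior density of $\zeta$ with respect to its prior is proportional to
$$
\exp\big(\langle M\zeta,O'\rangle-\tfrac12\|M\zeta\|^2\big).
$$
By Jensen's inequality, the normalizing constant is at least $e^{-\|M\|_F^2/2}$. The relative entropy of the posterior is therefore at most $\langle\hat\zeta,M^TO'\rangle+\frac12\|M\|_F^2$.

By the Donsker–Varadhan inequality and sub-Gaussianity, the same entropy is at least $\|\hat\zeta\|^2/(2\kappa_0)$. Thus
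$$
\|\hat\zeta\|\le C\big(\|M^TO'\|+\|M\|_F\big).
$$
Since $\|M\|\le1$, the right side has $L^4$ norm at most $C\|\Lambda\|_F$. This proves (4.8).

*Step 5: contraction.* By Cauchy–Schwarz, $(\mathbb E|F_J|\Xi)^2\le\mathbb EF_J^2\cdot\mathbb E[\Xi^2;T\in J]$. Insert (4.7) into (4.5), square, and sum over the $h/h_l$ cells:
$$
A_l\le C\,\mathbb E[\Xi^2;\tau_0<T\le\tau_1]+Ch\,\mathbb E\Xi^2+\mathrm{err}_l,
$$
$$
\mathrm{err}_l=Ch_l^{-2}h_{l+1}^{1/6}(1+A_{l+1})+Ch_l^{-1}\epsilon(h_l)^4.
$$
By (4.4) and the choice of meshes, $\mathrm{err}_l\to0$. The event $\{\tau_0<T\le\tau_1\}$ has probability $\delta h$. So (4.8) gives
$$
A_l\le C\sqrt h\,A_{l+1}+\mathrm{err}_l,
$$
where $C$ does not depend on $h$, $l$ or the window.

Choose $h$ with $C\sqrt h\le1/32$. Since $A_l=O(16^l)$, iteration gives $A_l\le2\sup_{l'\ge l}\mathrm{err}_{l'}$, which tends to zero. As $A_l$ is nondecreasing, it vanishes identically. Hence $\lambda=0$ on every grid, and so on the whole window. Induction over the windows completes the proof. ∎

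## 5 Application to the Recovery Transition

Theorem 4.2 determines the usual measures of selection quality. If the fraction of zero coefficients tends to $\pi(\{0\})$, the false discovery proportion after $\tau n$ steps tends to $\mathbb P(B=0,T\le\tau)/(\delta\tau)$. The signal left out of the model satisfies
$$
\sum_{j\notin S_t}\beta_j^2\ \to\ v(\tau)-\sigma^2.
$$
This sum is the excess population risk of the best linear predictor on the selected variables. We now ask when it vanishes with the noise.

**Corollary 5.1.** *Suppose $\mathbb EB^2>0$. There is a threshold $\tau^*=\tau^*(\pi,\delta)\in(0,1]$ such that, for every admissible $\nu$, both algorithms and every $\tau<1$, the limit*
$$
\lim_{\sigma\downarrow0}\ \operatorname*{plim}_{n\to\infty}\sum_{j\notin S_{\lfloor\tau n\rfloor}}\beta_j^2
$$
*exists, is positive for $\tau<\tau^*$, and is zero for $\tau\ge\tau^*$. The threshold is the time at which $v$ tends to zero for the solution with $\sigma=0$, or $1$ if this does not happen earlier.*

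*Proof.* Write $v_\sigma$ for $v$ at noise level $\sigma$. By (2.2), these functions are nonincreasing and $\bar b^2$-Lipschitz. Let $v^\circ$ be a uniform subsequential limit as $\sigma\downarrow0$, and take $\bar\tau<1$ with $v^\circ(\bar\tau)>0$.

Equation (2.4) can be written as
$$
m(\tau)v(\tau)=\sqrt{v_0}\,e^{-u(\tau)/2}-\delta^{-1}\mathbb E[BY_{u(\tau)};T>\tau].\tag{5.1}
$$
So $m$ is bounded on $[0,\bar\tau]$, uniformly along the subsequence. By (4.3) and Cauchy–Schwarz,
$$
u(t)-u(s)\le C\sqrt{(t-s)(1+u(t))},
$$
also uniformly. Thus the functions $u$ are bounded and equicontinuous. By (5.1), so are the functions $m$.

Extract limits of $u$, $m$ and the epigraph of $a$, as in Section 4. By Lemma 2.2 the hitting times converge, so (2.2), (2.4) and (4.3) pass to the limit. We obtain a solution for $\sigma=0$ with $v=v^\circ$.

By Proposition 2.4, any two choices of $v^\circ$ agree while both are positive. By continuity and monotonicity they agree everywhere. Take $\tau^*=\sup\{\tau<1:v^\circ(\tau)>0\}$. ∎

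The success region $\{(\pi,\delta):\tau^*<1\}$ is therefore the same for all sub-Gaussian entry laws.

## 6 Conclusion

We have shown that OMP and forward stepwise regression have a common limit over a linear number of steps, and that this limit does not depend on the law of the design entries. The proof combines a description of the unselected columns, which needs no Gaussian approximation, with an argument that the residual has no large coordinates.

The result has three limitations. The noise is Gaussian and is sent to zero only after $n\to\infty$, so exactly noiseless measurements are not covered. We obtain no rate of convergence. Finally, we determine the training error and the composition of the selected model, but not the estimation error of the refitted coefficients.

## Appendix: Uniqueness of the Limit

We prove Proposition 2.4. Constants may now depend on the two solutions being compared.

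### A.1 A change of clock

For any solution, $1-\delta\le\mathbb P(|Z_\tau|<a(\tau))\le a(\tau)$. So $u$ is strictly increasing. For the rest of the Appendix we use $u$ as the time variable for $Z,m,a,v$ and $T$. Then $Z_u=Y_u+Bm(u)$, where $dY=-\frac12Y\,du+dW$. By (2.2) and (2.3), $a$ is finite almost everywhere and $T$ has the bounded density
$$
f(u)=\delta(1-\tau(u))/a(u)^2.
$$
Optional stopping gives
$$
\mathbb E[BY_u;T>u]=-\tfrac12\int_0^u\mathbb E[BY_s;T>s]\,ds-\mathbb E[BY_T;T\le u].
$$
This is Lipschitz in $u$, because $|Y_T|\le a(T)+C$ and $fa$ is bounded. By (5.1), $m$ is Lipschitz.

By Tanaka's formula, $R=|Z|$ is a reflected process with unit diffusion coefficient and drift $-(R/2+\kappa)+\vartheta_u$. Here $\kappa$ is a constant and $\vartheta$ is adapted, with $0\le\vartheta_u\le2\kappa$. Put $\mathcal A=\frac12\partial_z^2-(z/2+\kappa)\partial_z$.

Construct a second solution, marked with tildes, from the same $(B,Y)$. Work on the common interval of $u$. Define $\psi(x)=x\sqrt{\log(e/x)}$ and
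$$
\mathcal E_u=\{\tilde T\le u<T\},\qquad D(t)=\sup_{u\le t}\mathbb P(1_{T>u}\ne1_{\tilde T>u}),\qquad\Psi(t)=\int_0^t\psi(D(u))\,du.
$$
Gaussian tails give $\mathbb E[1+|Y_u|;E]\le C\psi(\mathbb P(E))$ for every event $E$. So (5.1) implies
$$
\eta(t):=\bar b\sup_{u\le t}|m(u)-\tilde m(u)|\le C\psi(D(t)).\tag{A.1}
$$
Put $\alpha=\tilde a+\eta$. Then $R_u\le\alpha(u)$ for $u\le\tilde T$, and $R_{\tilde T}\ge\alpha(\tilde T)-2\eta(\tilde T)$.

### A.2 A comparison inequality

Let $H(u,z)=\mathbb P(T>u,R_u>z)-\mathbb P(\tilde T>u,R_u>z)$. This function is continuous, Lipschitz in $z$, and has Gaussian tails. It satisfies $H_+\le\mathbb P(\mathcal E_u)$. Also $H\le0$ for $z\ge a(u)$, and $H\ge0$ for $z\ge\alpha(u)$.

**Lemma A.1.** *Let $\chi(u,z)\ge0$ be smooth, with derivatives of polynomial growth and $\chi(u,0)=0$. Then, in the sense of distributions,*
$$
\begin{aligned}
\frac d{du}\int_0^\infty H_+\chi\,dz\le{}&\int_0^\infty H_+\Big(\chi_u+\tfrac12\chi_{zz}-\big((\tfrac z2+\kappa)\chi\big)_z\Big)dz+\tfrac12H_+(u,0)\chi_z(u,0)\\
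&+\mathbb E[\vartheta_u\chi(u,R_u);\mathcal E_u]+(\tilde f-f)_+\int_0^{a\wedge\alpha}\chi\,dz-f\int_{a\wedge\alpha}^a\chi\,dz.
\end{aligned}
$$

*Proof.* Apply Itô's formula to primitives of test functions on $(0,\infty)$. This gives
$$
H_u=\tfrac12H_{zz}+(\tfrac z2+\kappa)H_z+g,\qquad g=j-f1_{z<a}+\tilde f\,\mathbb P(R_{\tilde T}>z\mid\tilde T=u),
$$
where $j(u,z)\,dz=\mathbb E[\vartheta_u(1_{T>u}-1_{\tilde T>u});R_u\in dz]$.

The function $g$ is bounded, so $H$ lies locally in the parabolic Sobolev space $W^{2,1}_2$. Kato's inequality says that $H_+$ is a subsolution with source $1_{H>0}\,g$. The derivatives $H_u,H_z,H_{zz}$ vanish almost everywhere on $\{H=0\}$, and hence so does $g$. Therefore, almost everywhere,
$$
1_{H>0}\,g=1_{\{H\ge0,\ z<a\}}\,g\le j_++(\tilde f-f)_+1_{z<a\wedge\alpha}-f1_{\alpha<z<a}.
$$
Moreover $j_+\,dz\le\mathbb E[\vartheta_u;\mathcal E_u,R_u\in dz]$. Integrate against $\chi$. A cutoff near $z=0$ can be removed because $H_z$ is bounded and $\chi=O(z)$. ∎

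**Lemma A.2.** $\int_0^t|f-\tilde f|\,du\le C\Psi(t)$.

*Proof.* Choose a smooth nondecreasing $\chi(z)\le2z$ that vanishes near zero and equals $2z$ for $z\ge1-\delta$. Its primitive equals $z^2-c_0$ for $z\ge1-\delta$, where $c_0>0$.

If $\tilde f\le f$, the last two terms in Lemma A.1 are nonpositive. If $\tilde f>f$, their sum is at most
$$
\tilde f(\alpha^2-c_0)-f(a^2-c_0)\le-c_0(\tilde f-f)+C(|\tau-\tilde\tau|+\eta).
$$
The other terms sum to at most $C\,\mathbb E[1+R_u;\mathcal E_u]\le C\psi(D(u))$.

Since $H(0,\cdot)=0$ and $\delta|\tau-\tilde\tau|\le D$, integration gives $\int_0^t(\tilde f-f)_+\le C\Psi(t)$. Exchange the two solutions to finish. ∎

**Lemma A.3.** *If $0<t-s\le h\le\frac12$ and $\eta=\eta(t)\le h$, then*
$$
D(t)\le4D(s)+C\Psi(t)+C\big(\eta\sqrt{h\log(1/h)}\big)^{1-h}.
$$

*Proof.* Take a finite set $F\subset\mathcal Q\cap(s,t)$, with $\mathcal Q$ as in Lemma 2.2 for the boundary $a$. Let $\ell(u,z)$ be the probability that the reflected diffusion with generator $\mathcal A$, started from $z$ at time $u$, is below $a$ at every time in $F\cap[u,t]$.

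Two copies of this diffusion driven by the same noise stay ordered, and their distance does not increase. So $\chi=-\ell_z$ is nonnegative and has mass at most one. Between the points of $F$, $\ell$ is smooth, with $\ell_u+\mathcal A\ell=0$ and $\ell_z(u,0)=0$.

*Step 1: the comparison inequality.* Apply Lemma A.1 to this $\chi$. The first integral vanishes. The factor $\frac12\chi_z(u,0)=\ell_u(u,0)$ is nonnegative with integral at most one, and $H_+(u,0)\le C\Psi(t)$ by Lemma A.2.

At a time $r\in F$, $\ell(r,z)=1_{z<a(r)}\,\ell(r+,z)$. Since $H_+(r,\cdot)$ vanishes on $[a(r),\infty)$, the integral $\int H_+\chi$ does not jump there. Put
$$
U=\mathbb E\int_s^t\vartheta_u\chi(u,R_u)1_{\mathcal E_u}\,du,
$$
which is finite because $R_u$ has a bounded density. We obtain
$$
\int_s^tf\,\ell(u,\alpha(u))\,du\le\mathbb E[\ell(T,R_T);s<T\le t]+D(s)+C\Psi(t)+U.\tag{A.2}
$$

*Step 2: cancelling the drift.* Before time $T$, the process $\ell(u,R_u)$ is continuous and has drift $-\vartheta_u\chi(u,R_u)$. Also $\ell(t,\cdot)=1$. Apply Itô's formula from $\tilde T\vee s$ to $T\wedge t$:
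$$
\mathbb P(\mathcal E_t)+U\le\mathbb P(\mathcal E_s)+\mathbb E[\ell(\tilde T,R_{\tilde T});\,s<\tilde T\le t,\ \tilde T<T].\tag{A.3}
$$
Since $R_{\tilde T}+2\eta\ge\alpha(\tilde T)$, the last term is at most $\int_s^t\tilde f\,\ell(u,\alpha(u))\,du+\Delta$, where
$$
\Delta=\mathbb E\big[\ell(\tilde T,R_{\tilde T})-\ell(\tilde T,R_{\tilde T}+2\eta);\,s<\tilde T\le t,\ \tilde T<T\big].
$$
Combine (A.2), (A.3) and Lemma A.2. The term $U$ cancels, leaving
$$
\mathbb P(\mathcal E_t)\le2D(s)+C\Psi(t)+\Delta+\mathbb E[\ell(T,R_T);s<T\le t].\tag{A.4}
$$

*Step 3: near misses.* Use Girsanov's theorem to remove the drift $\vartheta$ between $\tilde T\vee s$ and $t$. The density has $L^{1/h}$ norm at most $C$. By the coupling above, $\Delta$ is at most the probability, under the new measure, of
$$
\mathcal N=\Big\{T>s,\ -2\eta\le\max_{r\in F}\,(R_r-a(r))<0\Big\}.
$$
Hölder's inequality gives $\Delta\le C\,\mathbb P(\mathcal N)^{1-h}$.

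Extend $Y$ to negative times, and apply Lemma 2.1 with
$$
\xi=\frac{Y_s-e^{-h/2}Y_{s-h}}{\sqrt{1-e^{-h}}}.
$$
Let $\mathcal G$ be generated by $B$, the path $Y$ up to time $s-h$, and the increments of $W$ after time $s$. For $r\in[s,t]$, the coefficient of $\xi$ in $Z_r$ is at least $\sqrt h/2$. So on $\mathcal N$, $\xi$ lies in $(V^-,V^+)$ within $\varepsilon=4\eta/\sqrt h$ of an endpoint.

Put $L_h=\sqrt{2\log(1/h)}$, so that $\varepsilon(1+L_h)\le C$. For every number $V$,
$$
\mathbb P(V-\varepsilon\le\xi<V)\le C\varepsilon\big(L_h\,\mathbb P(\xi\ge V)+h\big).
$$
For $V\le L_h+\varepsilon$ this follows from Mills' ratio. For larger $V$, the Gaussian density on the interval is at most $h$.

The event $\{T>s-h\}$ belongs to $\mathcal G$. On it, $\xi\ge V^+$ forces $s-h<T\le t$, which has probability at most $Ch$. The same holds for $V^-$. Hence $\mathbb P(\mathcal N)\le C\varepsilon L_hh\le C\eta\sqrt{h\log(1/h)}$, uniformly in $F$.

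*Step 4: refining $F$.* Let $F$ increase to $\mathcal Q\cap(s,t)$. Remove the drift $\vartheta$ after $T$ by an equivalent change of measure. The last term of (A.4) is then the probability that $s<T\le t$ and $R_r<a(r)$ for all $r\in F\cap[T,t]$. By Lemma 2.2, these events decrease to a null set.

Finally, exchange the two solutions, add the two bounds, and take the supremum over endpoints in $[s,t]$. ∎

### A.3 Proof of Proposition 2.4

The function $\Theta=D+\Psi$ is continuous and nondecreasing, with $\Theta(0)=0$. Suppose it is not identically zero.

Fix a large constant $A$ and a small constant $c_1$. For small $x$, let $s<t$ be the first times at which $\Theta$ equals $x/A$ and $x$. Put $L=\log(1/x)$ and $h=c_1/(L\log L)$.

Suppose $t-s\le h$. As $x\downarrow0$,
$$
\Psi(t)\le x/A+h\psi(x)=x/A+o(x).
$$
By (A.1), $\eta(t)\le Cx\sqrt L\le h$. Since $h\log(1/h)\sim c_1/L$ and $x^{-h}\to1$, Lemma A.3 gives
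$$
x=\Theta(t)\le\big(C/A+C\sqrt{c_1}+o(1)\big)\,x.
$$
This is false for suitable $A$ and $c_1$. Hence $t-s>c_1/(L\log L)$ for all small $x$.

Take $x=A^{-k}$ and sum over large $k$. The corresponding intervals have disjoint interiors and lie in a bounded interval. But $\sum_k1/(k\log k)=\infty$, a contradiction.

So $D\equiv0$. Thus $T=\tilde T$ almost surely, the two clocks agree, and $m=\tilde m$ by (5.1). ∎
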